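# The Treewidth Cost of Hashing a Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based integration estimates a partition function through MAP queries on a model augmented with random constraints. Average Universal (AU) hashing allows these constraints to be short. We ask how much of the model's structure can survive hashing, as measured by the treewidth of the model and the constraints together. Consider $n$ binary variables, between $n/4$ and $n/2$ hash bits, and hash families that may depend on the model's graph but not on its potentials. We show that every AU family accurate enough for the standard analysis forces width $\Omega(n)$. We then construct low-density parity constraints that give the same guarantee, and prove that on every graph their width is within a factor $O(\log n)$ of the best attainable by any family, linear or not. The optimum is $\Theta(n^{2/3})$ for chains and $\Theta(n^{3/4})$ for square grids. For parity constraints on square grids we also determine the accuracy attainable at smaller widths $w$, down to order $\sqrt n$: the optimal loss is $\Theta(n^{3/2}/w)$ bits.

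## 1. Introduction

Sums over exponentially many configurations can be approximated by optimization. One restricts the model to a random cell of a hash function and looks for the heaviest configuration in it. The WISH algorithm (Ermon et al., 2013) obtains a constant-factor estimate of a partition function in this way. Its cost depends on how much harder the model becomes once it is hashed.

Ermon et al. (2014) observed that the analysis needs only a variance bound. They isolated the Average Universal families, which provide this bound, and showed that sparse parity constraints are among them. Later work reduced the length of the constraints (Zhao et al., 2016; Achlioptas & Theodoropoulos, 2017; Meel & Akshay, 2020). For the closely related task of randomness extraction, Bogdanov & Guo (2013) determined the optimal order of sparsity over a wide range of parameters.

Short constraints can still destroy the structure of a model. A grid with $n$ vertices has treewidth about $\sqrt n$, and a linear number of random short constraints raises it to $\Omega(n)$. We determine how much of this increase is necessary. For $n/4\le m\le n/2$ hash bits, and families chosen without seeing the potentials, we prove the following.

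* **Average Universality forces linear width.** Every AU family with the parameters of Ermon et al. (2014) has width $\Omega(n)$, even with nonlinear constraints and auxiliary variables (Theorem 1).
* **One graph parameter governs the optimum.** Let $\varphi(G)$ be the minimum, over vertex sets $D$, of $|D|$ plus the Euclidean norm of the component sizes of $G-D$. Low-density parity constraints attain the guarantee used by WISH with width $O(\varphi(G))$. Every family with that guarantee needs width $\Omega(\varphi(G)/\log n)$ (Corollary 1). On grids of any fixed dimension the logarithm disappears.
* **Accuracy changes abruptly at this width.** On the square grid, the best parity constraints of width $w$ lose $\Theta(n^{3/2}/w)$ bits, for $w$ between constant multiples of $\sqrt n$ and $n^{3/4}$. A further constant factor in width lowers the loss from order $n^{3/4}$ bits to two (Theorem 6).

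The lower bounds concern the guarantee for a single number of hash bits, on which the analysis of WISH rests. The upper bounds measure the cost of the reduction itself. They do not give a faster counting algorithm than running the junction tree method on the original model.

The closest earlier work considers the constraints without a model. Kashyap (2009) bounds the treewidth of linear codes in terms of minimum distance, which our families need not have. Random band matrices are known to have nearly full rank (Studholme & Blake, 2010; Dietzfelbinger & Walzer, 2019), and our first construction has their shape. Ng et al. (2023) hash randomly sampled blocks separately, for sources arising in quantum cryptography. Our analysis uses the entropy sampling argument of Nisan & Zuckerman (1996). The difficulty added by a model is that adjacent variables must stay together to keep the width small, while variables must be mixed to balance their unknown entropy.

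## 2. Preliminaries

Throughout, $n\ge 8$, $V=\{1,\dots,n\}$, and $\log$ is to base 2. A *hash family* $\mathcal H$ is a distribution on functions $h:\{0,1\}^n\to\{0,1\}^m$ under which each $h(x)$ is uniform. It is a *parity family* if its members have the form $Ax+b \bmod 2$. The *cell* of $h$ is $F=h^{-1}(0)$, and $\operatorname{dens}F=|F|/2^n$. For $S\subseteq\{0,1\}^n$ we write
$$X=|S\cap F|,\qquad \mu=\mathrm E X=|S|/2^m .$$

### 2.1. Average Universality and Slack

**Definition 1** (Ermon et al., 2014). $\mathcal H$ is $(\epsilon,q)$-AU if, for all $y,y'$ and all $S$ of size $q$, the average of $\Pr[h(x)=y,\ h(x')=y']$ over distinct $x,x'\in S$ is at most $\epsilon/2^m$.

For $|S|=q$ this gives
$$\mathrm E X^2\le \mu+\epsilon2^m\mu^2. \tag{1}$$
SPARSE-WISH takes $q=2^{m+2}$ and $\epsilon<31/(5(q-1))$, so that $\epsilon2^m\le2$. It uses Average Universality only to obtain the following property with $\Delta=2$.

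**Definition 2.** For an integer $\Delta\ge0$, $\mathcal H$ has *slack* $\Delta$ if $\Pr[X\ge1]\ge5/9$ for every $S$ with $|S|\ge2^{m+\Delta}$.

The slack is the loss in bits referred to above. Slack $\Delta\ge2$ at every level yields a $4^\Delta$-approximation (Section 6).

### 2.2. The Width of a Hashed Model

Let $G$ be the graph on $V$ in which two variables are adjacent when they share a factor of the model. A *description* of $F$ is a system of arbitrary constraints, on $x$ and on auxiliary Boolean variables, whose solutions project onto $F$. Its *joint graph* is obtained from $G$ by adding the auxiliary variables and making the scope of each constraint a clique.

**Definition 3.** $F$ has *width at most $w$ over $G$* if the joint graph of some description has a tree decomposition with bags of size at most $w$. A family has width at most $w$ if all its cells do.

Given such a decomposition, a MAP query takes time $2^{O(w)}$ times a polynomial in the size of the model and the description. The family may depend on $G$, but not on $S$.

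For $D\subseteq V$, let $\|G-D\|=(\sum_C|C|^2)^{1/2}$, where $C$ runs over the components of $G-D$. Define
$$\Lambda(k)=\min_{|D|\le k}\|G-D\|,\qquad \varphi(G)=\min_D\big(|D|+\|G-D\|\big).$$
Computing $\Lambda$ is the sum-of-squares partition problem of Aspnes et al. (2006).

A *cut of order $w$* consists of a partition $V=L\cup R$ with $n/3\le|L|\le2n/3$, and a set $B\subseteq V$ with $|B|\le w$, such that no edge joins $L\setminus B$ to $R\setminus B$. A *rectangle* is a set $A_1\times A_2\subseteq\{0,1\}^L\times\{0,1\}^R$. The next two facts are standard.

**Proposition 1.** *If $F$ has width at most $w$ over $G$, then for some cut of order $w$, $F$ is a union of at most $2^w$ rectangles.*

*Proof.* Some bag $B^*$ leaves at most $n/2$ vertices of $V$ in each component of the joint graph minus $B^*$ (Robertson & Seymour, 1986). Put $B=B^*\cap V$ and treat each vertex of $B$ as a further component. If one component has at least $n/3$ vertices of $V$, these form $L$. Otherwise collect components until $n/3$ is reached. Each constraint meets at most one component outside $B^*$, so each assignment to $B^*$ contributes one rectangle. □

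**Proposition 2.** *Suppose $G$ has a path decomposition with bags of size at most $w_1$. Suppose each of a set of parity constraints is assigned an interval of bags that together contain its variables, and no bag lies in more than $w_2$ intervals. Then the solution set has width at most $w_1+w_2+1$ over $G$.*

*Proof.* Introduce an auxiliary variable for each partial sum of each constraint, adding variables in the order in which they are met along its interval. Repeat bags so that additions happen one at a time. Each bag keeps the current partial sum of every open constraint, and the one new sum being computed. □

## 3. Width and Average Universality

Our lower bounds use subcubes. These are the supports of models with only unary factors, so they occur on every graph. For $T\subseteq V$ of size $s$, let $S(T)$ be the subcube whose coordinates in $T$ are free and whose other coordinates are fixed uniformly at random. Given a cut, write $a=|T\cap L|$.

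If $T$ is uniform, then $a$ is hypergeometric. It is therefore distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Their parameters $p_i$ satisfy
$$\sigma^2:=\sum_i p_i(1-p_i)=\frac{s(n-s)|L||R|}{n^2(n-1)}\ge\frac{2s(n-s)}{9n}. \tag{2}$$

**Theorem 1.** *Let $\mathcal H$ be $(\epsilon,2^s)$-AU for an integer $s$ with $m\le s\le n$, and let $K=\max\{1,\epsilon2^m\}$. Over any graph, its width $w$ satisfies*
$$w\ge\frac{s(n-s)}{21n}-\frac23\log(2K)-\frac{s-m}{3}.$$
*For the parameters of SPARSE-WISH this gives $w\ge(m+2)(n-m-2)/(21n)-2$.*

*Proof.* Fix a nonempty $F$. By Proposition 1 it contains a rectangle whose sides have densities $\alpha,\beta$ with $\alpha\beta\ge2^{-w}\operatorname{dens}F$. Let $S=S(T)$ with $T$ uniform.

Given $T$, the number of points of $S$ in the rectangle is a product $X_1X_2$ of independent nonnegative integer variables with means $\alpha2^a$ and $\beta2^{s-a}$. Using $\mathrm EX_1^2\ge(\mathrm EX_1)^2$ and $\mathrm EX_2^2\ge\mathrm EX_2$, we get
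$$\mathrm E[X^2\mid F]\ge\alpha\beta2^s\cdot\alpha\,\mathrm E2^a .$$
Exchange the two sides and take the geometric mean of the two bounds:
$$\mathrm E[X^2\mid F]\ge(\alpha\beta2^s)^{3/2}\big(\mathrm E2^a\,\mathrm E2^{-a}\big)^{1/2}.$$
Since $1+y/2\ge2^{2y/3}$ on $[0,1/4]$,
$$\mathrm E2^a\,\mathrm E2^{-a}=\prod_i\Big(1+\tfrac12p_i(1-p_i)\Big)\ge2^{2\sigma^2/3}.$$
Now average over $F$. We have $\mathrm E[2^s\operatorname{dens}F]=\mu=2^{s-m}$, so Jensen's inequality, (1) and (2) give
$$(2^{-w}\mu)^{3/2}\,2^{2s(n-s)/(27n)}\le \mathrm EX^2\le2K\mu^2 .$$
Take logarithms and use $4/81>1/21$. □

The large second moment comes from rare, badly unbalanced values of $a$. This suggests discarding rare events before computing a variance.

## 4. Hashing with Narrow Parity Constraints

Our main construction is the following.

**Theorem 2.** *For every graph $G$, every $1\le m\le n$ and every $\eta\in[1/n,1]$, there is a parity family of width $O(\varphi(G)/\sqrt\eta)$ over $G$ such that, for every $S$,*
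$$\mathrm E\min\{(X-\mu)^2,\mu^2\}\le\mu+\eta\mu^2. \tag{3}$$
*Each constraint has expected length $O\big(\frac nm\log\frac{2n}m\log n\big)$. For $\eta=1/6$ the family has slack 2.*

The length is $O(\log n)$ when $m=\Omega(n)$. We need two lemmas. The first is essentially the argument of Nisan & Zuckerman (1996). For $x\in S$ and $x'$ uniform in $S$, let
$$I_u(x)=-\log\Pr[x'_u=x_u\mid x'_v=x_v\text{ for all }v<u],\qquad I_J=\sum_{u\in J}I_u .$$
By the chain rule, $I_V(x)=\log|S|$.

**Lemma 1.** *Let $J\subseteq V$.*

*(a) For each $z\in\{0,1\}^J$, at most $|S|2^{-t}$ points $x\in S$ have $x_J=z$ and $I_J(x)\ge t$.*

*(b) For $x$ uniform in $S$, $\mathrm EI_J^2\le3|J|^2$. If $|J|\le v$, then $\Pr[I_J>3v]\le2^{-v}$.*

*Proof.* (a) Generate a string one coordinate at a time. Copy $z$ on $J$, and elsewhere sample from the conditional law of $x'$, stopping if the prefix has no extension in $S$. Each $x\in S$ with $x_J=z$ is produced with probability $2^{I_J(x)}/|S|$, and these probabilities sum to at most 1.

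(b) Since $p\log^2p<3/2$ on $(0,1]$, we have $\mathrm EI_u^2\le3$. Cauchy–Schwarz gives the first claim. Given the earlier coordinates, $2^{I_u/2}$ has mean $\sqrt p+\sqrt{1-p}\le\sqrt2$ for some $p$. Hence $\mathrm E2^{I_J/2}\le2^{|J|/2}$, and Markov's inequality gives the second claim. □

Given *windows* $W_1,\dots,W_g\subseteq V$ and integers $r_i\ge0$ with sum $m$, define a *windowed hash* as follows. Group $i$ consists of $r_i$ parity constraints. Each contains each variable of $W_i$ independently with probability
$$f_i=\min\Big\{\frac12,\frac{24\ell_i\ln n}{r_i}\Big\},\qquad \ell_i=\ln\big(12(1+|W_i|/r_i)\big).$$
The right-hand sides are independent and uniform. For a set $\Gamma$ of groups, put $r(\Gamma)=\sum_{i\in\Gamma}r_i$ and $J(\Gamma)=\bigcup_{i\in\Gamma}W_i$.

**Lemma 2.** *Let $S'\subseteq\{0,1\}^n$, and let $N_\Gamma$ be the largest number of points of $S'$ that agree on $J(\Gamma)$. Then*
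$$\mathrm E|S'\cap F|^2\le\frac{|S'|}{2^m}(1+n^{-2})^g\sum_\Gamma2^{r(\Gamma)-m}N_\Gamma .$$

*Proof.* We first split the collision probability of one group into two terms, as in the hash property of Muramatsu & Miyake (2010). Drop the index $i$. The probability that all $r$ linear forms vanish at $z\in\{0,1\}^W$ is
$$P(z)=\Big(\frac{1+(1-2f)^{|z|}}2\Big)^r .$$
We claim that there is a function $\beta\ge0$ with
$$P(z)\le(1+n^{-2})2^{-r}+\beta(z),\qquad \sum_z\beta(z)\le1+n^{-2}. \tag{4}$$

If $r=0$ or $f=1/2$, take the indicator of $z=0$. Otherwise $\ell>2$ and $r>96\ln n$. Put $d_0=r/(12\ell)$, and let $\beta(z)=P(z)$ for $|z|\le d_0$ and $\beta(z)=0$ elsewhere. For $|z|>d_0$ we have $(1-2f)^{|z|}\le n^{-4}$, which gives the first part of (4).

For the second part, $(1+e^{-y})/2\le e^{-\min(y,1)/3}$ for $y\ge0$, so $P(z)\le n^{-32|z|}+e^{-r/3}$. The number of $z$ with $|z|\le d_0$ is at most $e^{\ell d_0}(1+e^{-\ell})^{|W|}\le e^{r/6}$. Therefore
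$$\sum_{z\ne0}\beta(z)\le2n^{-31}+e^{-r/6}\le n^{-2},$$
and (4) follows.

Now $\Pr[x,x'\in F]=2^{-m}\prod_iP_i((x+x')_{W_i})$. Insert (4) and expand, letting $\Gamma$ be the set of groups that contribute $\beta_i$. A vector on $J(\Gamma)$ is determined by its restrictions to the windows in $\Gamma$. So for fixed $x$,
$$\sum_{x'\in S'}\prod_{i\in\Gamma}\beta_i((x+x')_{W_i})\le N_\Gamma(1+n^{-2})^{|\Gamma|}.$$
Summing over $\Gamma$ and $x$ proves the lemma. □

*Proof of Theorem 2.* **Construction.** Let $D$ attain $\varphi=\varphi(G)$. The *pieces* are the components of $G-D$ and the single vertices of $D$. They satisfy $n\le\sum_C|C|^2\le\varphi^2$. Put
$$\rho_0=24\varphi/\sqrt\eta,\qquad g=\max\{1,\lfloor m/\rho_0\rfloor\},\qquad\rho=m/g<2\rho_0 .$$
Assign each piece independently and uniformly to one of $g$ blocks $V_1,\dots,V_g$, arranged in a ring. Use the windowed hash with
$$W_i=V_i\cup V_{i+1},\qquad r_i=\lfloor i\rho\rfloor-\lfloor(i-1)\rho\rfloor,$$
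where $V_{g+1}=V_1$. Any $j$ cyclically consecutive groups have at most $j\rho+1$ constraints.

**Width.** List the pieces $C$ in block order and use the bags $D\cup C$, which have size at most $\varphi$. Assign to group $i<g$ the bags of blocks $i$ and $i+1$, and to group $g$ all bags. Each bag serves at most three groups, so Proposition 2 gives width $O(\rho_0)$.

**Length.** The claim is immediate for $g=1$. For $g\ge2$, let $\nu=|W_i|$. Then $\mathrm E\nu=2n/g$ and $\operatorname{Var}\nu\le2\varphi^2/g$. Since $\varphi\le\rho\le n/g$, we get $\mathrm E\nu^2\le2(\mathrm E\nu)^2$. Also $r_i\ge\rho/2$. Jensen's inequality, applied to the law of $\nu$ reweighted by $\nu$, gives
$$\mathrm E[\nu\ell_i]\le(2n/g)\ln\big(12(1+8n/m)\big).$$
Multiplying by $24\ln n/r_i$ gives the stated bound.

**Concentration.** Inequality (3) is trivial for $\mu<1$, so assume $\log|S|\ge m$. If $g=1$, Lemma 2 gives $\mathrm EX^2\le(1+n^{-2})(\mu+\mu^2)$, which implies (3).

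Assume $g\ge2$ and put $\kappa=\eta/6$. Then $\rho\ge\rho_0\ge24\sqrt n$. Moreover $2\rho_0\le n$, which implies $\kappa\ge384/n$. For $x\in S$ and $0\le j\le g$, let
$$Y_j=I_{V_1\cup\dots\cup V_j}(x)-\frac jg\log|S|.$$
Call $x$ *good* if $|Y_j|\le\rho/4$ for all $j$. Since $Y_0=Y_g=0$, a good $x$ has $I_J(x)\ge j\rho-\rho/2$ whenever $J$ is a union of $j$ cyclically consecutive blocks.

Fix $x$, and let $U_C$ be the index of the block of piece $C$. For $j<g$,
$$\frac{Y_j}{1-j/g}=\sum_CI_C(x)\Big(1-\frac{\mathbf 1[U_C>j]}{1-j/g}\Big).$$
This is a martingale in $j$ with mean zero, and its variance is at most $\sum_CI_C(x)^2$ for $j\le g/2$. Apply Kolmogorov's maximal inequality, and apply it again with the blocks in reverse order. It follows that $x$ fails to be good with probability at most $32\sum_CI_C(x)^2/\rho^2$. By Lemma 1(b), the average of this bound over $x\in S$ is at most $96\varphi^2/\rho^2\le\kappa$.

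Let $S'$ be the set of good points, which depends on the blocks but not on the constraints, and let $X'=|S'\cap F|$. We have shown that
$$\mathrm E(X-X')\le\kappa\mu. \tag{5}$$

Fix the blocks and apply Lemma 2 to $S'$. The empty $\Gamma$ contributes at most $\mu$ to the sum, and the full $\Gamma$ contributes at most 1. Any other $\Gamma$ consists of $c\ge1$ maximal arcs of the ring. An arc of $j$ groups covers $j+1$ blocks, and different maximal arcs cover disjoint sets of blocks. Every good $x$ therefore satisfies
$$I_{J(\Gamma)}(x)-r(\Gamma)\ge c(\rho/2-1)\ge c\rho/3 .$$
By Lemma 1(a), such a $\Gamma$ contributes at most $\mu2^{-c\rho/3}$. At most $g^{2c}$ sets have $c$ arcs, and $g^22^{-\rho/3}\le1/(2n)$. Thus
$$\mathrm EX'^2\le\mu(1+n^{-2})^n(\mu+1+\mu/n)\le(1+\kappa)(\mu+\mu^2).$$
With (5), this gives $\mathrm E(X'-\mu)^2\le\mu+4\kappa\mu^2$. The function $y\mapsto\min\{(y-\mu)^2,\mu^2\}$ is $2\mu$-Lipschitz, so a second use of (5) gives (3).

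Finally, for $\eta=1/6$ and $\mu\ge4$, (3) gives $\Pr[X=0]\le1/4+1/6<4/9$. □

The proof works for any given $D$, with $|D|+\|G-D\|$ in place of $\varphi(G)$. An optimal $D$ need not be computed.

### 4.1. Alternative Construction for Smaller Widths

The ring keeps all of $D$ in every bag. For planar models we can use less width by mixing large pieces first and smaller ones later, at the price of a larger slack.

We use the following form of the planar separator theorem (Lipton & Tarjan, 1980). For $v\ge1$, every planar graph on $N$ vertices has a set of $O(N/\sqrt v)$ vertices whose removal leaves components of size at most $v$. Taking $v=\sqrt n$ shows that $\varphi(G)=O(n^{3/4})$ for planar $G$.

**Theorem 3.** *For every planar $G$, every $1\le m\le n$ and every $\sqrt n\le w\le n^{3/4}$, there is a parity family with width $O(w)$ over $G$ and slack $O(n^{3/2}/w)$.*

*Proof.* We may assume that $n$ is large.

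**Tiles.** To *split* a set of $N$ vertices at scale $v$, start from the components and the single separator vertices given by the separator theorem. Merge two parts whenever their total size is at most $v$. This leaves at most $\lceil2N/v\rceil$ *tiles*, each of size at most $v$. Every edge between two of these tiles has an endpoint in the separator.

Let $d$ be the largest integer with $64^d\le n/w$, and put $v_j=(n/w)^2/256^j$. Then
$$n^{1/6}\le(n/w)^{2/3}\le v_d\le256(n/w)^{2/3}=O(w).$$
Split $V$ at scale $v_0$ into at most $3n/v_0$ tiles of level 0, using a separator $D_*$ of size $O(w)$. For $j<d$, split each tile of level $j$ at scale $v_{j+1}$. This uses a separator of size $O(\sqrt{v_j})$ and gives 512 tiles of level $j+1$, some possibly empty.

**Construction.** Take a 64-ary tree of depth $d$ whose root holds all tiles of level 0. A node at depth $j<d$ deals the 512 subtiles of each of its tiles to its children, eight to each. It does so uniformly, and independently for different tiles. A node at depth $j$ then holds at most $8^j\cdot3n/v_0$ tiles. Let $V_\nu$ be the union of the tiles held by node $\nu$.

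The sets $V_\nu$ at the $g=64^d$ leaves are the windows. Each receives $r_\nu\in\{\lfloor m/g\rfloor,\lceil m/g\rceil\}$ constraints, so $r_\nu=O(w)$.

**Width.** The separators of the tiles held by a node at depth $j<d$ have total size
$$O\big(8^j(n/v_0)\sqrt{v_j}\big)=O(w2^{-j}).$$
Visit the leaves in depth-first order, and make one bag for each tile at each leaf. The bag contains that tile, the set $D_*$, and the separators of all tiles held by proper ancestors of the leaf. Its size is $O(w)$.

The bags containing a vertex form an interval. They are all bags if the vertex lies in $D_*$. Otherwise they are the bags below the highest node at which it lies in a separator, or a single bag if there is no such node.

If the ends of an edge lie in the same tile of level $d$, they share its bag. Otherwise one end lies in the separator of the split that first parted them, and so belongs to the bag of the other end's tile. We thus have a path decomposition. Assign each constraint the bags of its leaf. Proposition 2 gives width $O(w)$.

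**Slack.** By Lemma 1(b), all but a fraction $n(d+1)2^{-v_d}\le1/100$ of the points $x\in S$ satisfy $I_C(x)\le3v_j$ for every level $j$ and every tile $C$ of that level. Fix such an $x$. For a node $\nu$ at depth $j$, put $Y_\nu=64^jI_{V_\nu}(x)$. At the root this equals $\log|S|$.

Let $\nu'$ be a child of $\nu$. Given the tiles held by $\nu$, the variable $Y_{\nu'}$ has mean $Y_\nu$ and is a sum of independent terms, one per tile. Their squared ranges sum to at most
$$8^j\frac{3n}{v_0}\big(64^{j+1}\cdot3v_j\big)^2=O(nv_02^{-j}).$$
By Hoeffding's inequality, for a large enough constant $c_1$,
$$\Pr\Big[Y_{\nu'}<Y_\nu-c_1\sqrt{nv_0(j+1)2^{-j}}\Big]\le\frac{128^{-(j+1)}}{100}.$$
Take a union bound over all nodes, and sum the deviations along each path from the root. With probability at least $99/100$, every leaf has $Y_\nu\ge\log|S|-c_2n^{3/2}/w$, for a constant $c_2$.

Let
$$\Delta=\big\lceil c_2n^{3/2}/w+g(1+2\log n)\big\rceil=O(n^{3/2}/w),$$
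and suppose $|S|\ge2^{m+\Delta}$. Let $S'$ consist of the $x\in S$ with $I_{V_\nu}(x)\ge r_\nu+2\log n$ at every leaf, and let $X'=|S'\cap F|$. We have shown that $\mathrm EX'\ge0.98\mu$.

Lemma 1(a) gives $N_\Gamma\le|S|2^{-r(\Gamma)}n^{-2|\Gamma|}$. Lemma 2 then gives $\mathrm EX'^2\le(1+n^{-2})^{2g}\mu^2\le1.01\mu^2$. Hence
$$\Pr[X\ge1]\ge(\mathrm EX')^2/\mathrm EX'^2>5/9. \qquad\square$$

## 5. Lower Bounds for Arbitrary Hash Families

Call $k$ *admissible for $w$* if $\Lambda(2k)=0$ or
$$k\ge110\,w\log\frac{2\Lambda(k)}{\Lambda(2k)} .$$
Since nonzero values of $\Lambda$ lie in $[1,n]$, the value $k=110w\log(2n)$ is always admissible.

**Theorem 4.** *Let $\mathcal H$ have width at most $w$ over $G$ and slack $\Delta$, where $n/4\le m+\Delta\le3n/4$. Let $k$ be admissible for $w$. Then, with absolute constants:*

*(a) if $\Delta=2$, then $\Lambda(2k)=O(w)$;*

*(b) if $\mathcal H$ is a parity family, then $\Lambda(2k)=O(w+\Delta)$.*

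The proof has two steps. A narrow cell is likely to meet $S(T)$ only if it can predict $a=|T\cap L|$. If $\Lambda(2k)$ is large, one distribution of $T$ makes $a$ unpredictable for most cuts of the family. Write
$$Q(\ell)=\sup_t\Pr_T[t\le a\le t+\ell].$$

**Lemma 3.** *Fix a cut, and a union $F$ of at most $2^w$ rectangles with $\operatorname{dens}F\le2^{3-m}$. Let $T$ be any random set of size $s=m+\Delta$, and let $p$ be the probability that $S(T)$ meets $F$.*

*(a) If $\Delta=2$, then $p\le1/8+96\,Q(4w+11)$.*

*(b) If $F$ is an affine subspace, then $p\le1/8+Q(w+\Delta+9)$.*

*Proof.* Given $T$, a rectangle with side densities $\alpha,\beta$ is met with probability at most
$$\min\{\alpha2^a,\ \beta2^{s-a}\}. \tag{6}$$

(a) Discard empty rectangles. Put a rectangle in class $j$ if $2wj\le\log(1/\alpha)<2w(j+1)$, and let $F_j$ be the union of class $j$. If the classes of two rectangles differ by at least 2, we may name their densities so that $\alpha'\le2^{-2w}\alpha$. Their intersection then has density at most $\alpha'\beta\le2^{-2w}\operatorname{dens}F$. There are at most $2^{2w}$ pairs. Bonferroni's inequality, applied to the even classes and to the odd classes, gives
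$$\sum_j\operatorname{dens}F_j\le3\operatorname{dens}F\le24\cdot2^{-m}.$$

Call a rectangle *active* if (6) is at least $2^{-w-3}$. The inactive rectangles together are met with probability at most $1/8$. Since $\alpha\beta\le2^{3-m}$, an active rectangle has
$$\log(1/\alpha)-w-3\le a\le\log(1/\alpha)+w+8 .$$
So class $j$ contains an active rectangle only when $a$ lies in a fixed interval of length $4w+11$. Given $T$, the set $F_j$ is met with probability at most $2^{m+2}\operatorname{dens}F_j$. Summing over $j$ proves (a).

(b) Let $F$ be a coset of a linear space $K$. Let $K_L$ and $K_R$ be the subspaces of $K$ supported on $L$ and on $R$. Every rectangle in $F$ lies in a coset of $K_L\oplus K_R$, so $|K|\le2^w|K_L||K_R|$.

The projections of $F$ onto $L$ and $R$ have sizes $|K|/|K_R|$ and $|K|/|K_L|$. Their densities therefore satisfy $\alpha\beta\le2^w\operatorname{dens}F\le2^{w+3-m}$. The product of the projections contains $F$. For this rectangle, (6) exceeds $1/8$ only when
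$$\log(1/\alpha)-3\le a\le s+\log\beta+3,$$
an interval of length at most $w+\Delta+9$. □

**Lemma 4.** *There is a constant $c_0$ with the following property. Let $(L,R,B)$ be a random cut of order $w$, let $k$ be admissible for $w$, and let $s\in[n/4,3n/4]$ be an integer. Suppose $\ell\ge1$ and $\Lambda(2k)\ge c_0\ell$. Then there is a random set $T$ of size $s$, independent of the cut, such that $Q(\ell)\le1/800$ with probability at least $7/8$ over the cut.*

*Proof.* Put $\lambda=\Lambda(2k)$.

**Case 1: $\lambda^2\le c_0n$.** Take $T$ uniform. By (2), $\sigma^2\ge n/24$. On $[-\pi,\pi]$, the characteristic function of $a$ has modulus at most
$$e^{-\sigma^2(1-\cos t)}\le e^{-2\sigma^2t^2/\pi^2}.$$
By Fourier inversion, each value of $a$ has probability at most $1/\sigma$. Since $\sqrt n\ge\sqrt{c_0}\,\ell$, every cut has $Q(\ell)\le(\ell+1)/\sigma\le10/\sqrt{c_0}$.

**Case 2: $\lambda^2>c_0n$.** We first find components that a typical cut leaves mostly intact. Let $D_0$ attain $\Lambda(k)$, and put $\tau=\lfloor k/w\rfloor$. Draw independent copies $B_1,\dots,B_\tau$ of $B$, and set
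$$D_t=D_0\cup B_1\cup\dots\cup B_t,\qquad P_t=\|G-D_t\|^2 .$$
The sequence $P_t$ is nonincreasing. It starts at $\Lambda(k)^2$ and stays at least $\lambda^2$, because $|D_\tau|\le2k$. So some $t<\tau$ has
$$\mathrm E\log\frac{P_t}{P_{t+1}}\le\frac2\tau\log\frac{\Lambda(k)}{\lambda}\le\frac1{55},$$
by admissibility. Fix a value $D$ of $D_t$ for which the conditional expectation is also at most $1/55$. Put $P=\|G-D\|^2\ge\lambda^2$. Since $\log(10/9)>8/55$, Markov's inequality shows that with probability at least $7/8$ the cut satisfies
$$\|G-(D\cup B)\|^2\ge0.9P. \tag{7}$$

We now define $T$ using only $D$. For each component $C$ of $G-D$, draw $\theta_C$ independently and uniformly from $[-1/2,1/2]$. Put $\theta_u=\theta_C$ for $u\in C$ and $\theta_u=0$ for $u\in D$. Let $\bar\theta$ be the average of $\theta_u$ over $V$, and let
$$p_u=\frac sn+\frac{\theta_u-\bar\theta}4 .$$
These numbers lie in $[0,1]$ and sum to $s$. By dependent rounding (Srinivasan, 2001), there is a random set $T$ of size exactly $s$ with marginals $p_u$ and pairwise nonpositive correlations. Given $\theta$, the variable $a$ thus has variance at most $n/4$.

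Fix a cut satisfying (7). Put $\xi=|L|/n$, $l_C=|C\cap L|$ and $r_C=|C\cap R|$. Then
$$\mathrm E[a\mid\theta]=s\xi+\frac14\sum_C\theta_Ce_C,\qquad e_C=(1-\xi)l_C-\xi r_C .$$
Every component of $G-(D\cup B)$ lies inside some $C\cap L$ or $C\cap R$. So (7) gives $\sum_C(l_C^2+r_C^2)\ge0.9P$, and hence $\sum_Cl_Cr_C\le0.05P$. As $1/3\le\xi\le2/3$,
$$\sum_Ce_C^2\ge\sum_C\Big(\frac{l_C^2+r_C^2}9-\frac{l_Cr_C}2\Big)\ge\frac P{16}.$$

Thus $\mathrm E[a\mid\theta]$ has variance at least $\lambda^2/3072$. It is a sum of independent uniform variables, so its density is log-concave. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5), which here is at most $56/\lambda$. By Chebyshev's inequality, for every $y>0$,
$$Q(\ell)\le\frac{56(\ell+2y)}\lambda+\frac n{4y^2}.$$
Taking $y=(n\lambda)^{1/3}$ gives $Q(\ell)\le56/c_0+113/c_0^{1/3}$.

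In both cases a large enough $c_0$ gives the claim. □

*Proof of Theorem 4.* Proposition 1 attaches a cut to each cell. Let $\ell=4w+11$ in (a) and $\ell=w+\Delta+9$ in (b). Suppose $\Lambda(2k)\ge c_0\ell$, and take $T$ from Lemma 4 with $s=m+\Delta$.

Since $\mathrm E\operatorname{dens}F=2^{-m}$, we have $\operatorname{dens}F\le2^{3-m}$ with probability at least $7/8$. By Lemmas 3 and 4, $S(T)$ meets $F$ with probability at most
$$\frac18+\frac18+\frac18+\frac{96}{800}<\frac12 .$$
The subcube is independent of $h$. So some fixed subcube of size $2^{m+\Delta}$ is met with probability less than $1/2$, contradicting slack $\Delta$. □

**Corollary 1.** *For every graph $G$ and every $n/4\le m\le n/2$, the least width over $G$ of a family with slack 2 is $O(\varphi(G))$ and $\Omega(\varphi(G)/\log n)$.*

*Proof.* Theorem 2 gives the upper bound. With $k=110w\log(2n)$, Theorem 4(a) gives $\varphi(G)\le2k+\Lambda(2k)=O(w\log n)$. □

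## 6. WISH With Narrow Parity Constraints

Let $\omega\ge0$ be the weight function of a model on $G$, and let $Z=\sum_x\omega(x)$. At level $i$, WISH draws several $i$-bit hash functions and maximizes $\omega$ over each cell, with value 0 for an empty cell. Let $M_i$ be the median of these values. The output is $M_0+\sum_{i=0}^{n-1}M_{i+1}2^i$.

**Theorem 5.** *With $O(n\log(n/\delta))$ MAP queries and probability at least $1-\delta$, WISH returns:*

*(a) for any $G$, a 16-approximation of $Z$, using low-density parity constraints of width $O(\varphi(G))$;*

*(b) for planar $G$ and $\sqrt n\le w\le n^{3/4}$, a $2^{O(n^{3/2}/w)}$-approximation, using parity constraints of width $O(w)$.*

*Proof.* We follow Ermon et al. (2013), using the families of Theorem 2 or 3 with slack $\Delta\ge2$. Let $b_j$ be the $2^j$-th largest weight, with $b_j=b_0$ for $j<0$ and $b_j=0$ for $j>n$.

A query at level $i$ returns at least $b_{i+\Delta}$ with probability at least $5/9$. By a union bound, it exceeds $b_{i-\Delta}$ with probability at most $1/4$. With $O(\log(n/\delta))$ queries per level, Hoeffding's inequality shows that, with probability at least $1-\delta$, all levels have $b_{i+\Delta}\le M_i\le b_{i-\Delta}$. Also $M_0=b_0$. Both $Z$ and the output then lie between
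$$Z_-=b_0+\sum_{i=0}^{n-1}b_{i+1+\Delta}2^i\qquad\text{and}\qquad Z_+=b_0+\sum_{i=0}^{n-1}b_{i+1-\Delta}2^i .$$
In $Z_+$, the leading $b_0$ and the terms with $i<2\Delta$ total at most $4^\Delta b_0$. Each later term is $4^\Delta$ times term $i-2\Delta$ of $Z_-$. Hence $Z_+\le4^\Delta Z_-$. □

## 7. Evaluation on Grid Models

The experiments of Ermon et al. (2014) use Ising models on square grids. On grids our bounds match up to constants. Fix $d\ge1$, and let $G$ be the grid $\{1,\dots,M\}^d$ with $n=M^d$. Constants in this section may depend on $d$.

**Proposition 3.** *For $1\le k\le n/2$, $\ \Lambda(k)=\Theta\big(\min\{n,\ \sqrt n\,(n/k)^{d/2}\}\big)$.*

*Proof.* Delete every vertex with a coordinate divisible by $\ell=\lceil dn/k\rceil$. This removes at most $k$ vertices and leaves components of size at most $\ell^d$. Together with $\Lambda(k)\le n$, this gives the upper bound.

Conversely, let $|D|\le k$. If a component of $G-D$ has more than $n/2$ vertices, we are done. Otherwise each component $C$ has at least $|C|^{1-1/d}$ boundary edges, by the edge-isoperimetric inequality for grids (Bollobás & Leader, 1991). These edges end in $D$, so $\sum_C|C|^{1-1/d}\le2dk$.

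Put $v=(n/(8dk))^d$. The components of size at most $v$ contain at most $2dk\,v^{1/d}=n/4$ vertices in total. At least $n/4$ vertices therefore lie in larger components, and $\sum_C|C|^2\ge nv/4$. □

**Theorem 6.** *Let $n/4\le m\le n/2$.*

*(a) Over the $d$-dimensional grid, the least width of a hash family with slack 2 is $\Theta(n^{(d+1)/(d+2)})$.*

*(b) There are constants $c,c'>0$ such that, over the square grid, the least slack of a parity family of width at most $w$ is $\Theta(n^{3/2}/w)$ for $c'\sqrt n\le w\le cn^{3/4}$, and at most 2 for $w\ge c'n^{3/4}$.*

*Proof.* Proposition 3 gives $\varphi(G)=O(n^{(d+1)/(d+2)})$, so the upper bounds follow from Theorems 2 and 3. It also gives $\Lambda(k)/\Lambda(2k)=O(1)$ for $1\le k\le n/4$. Hence $k=c_3w$ is admissible for a large constant $c_3$, unless $w=\Omega(n)$.

For (a), we are done if $w=\Omega(n)$. Otherwise Theorem 4(a) gives $\min\{n,\sqrt n(n/w)^{d/2}\}=O(w)$, which is the claimed bound.

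For (b), we are done if $\Delta>n/4$. Otherwise Theorem 4(b) gives $n^{3/2}/w=O(w+\Delta)$. Since $w\le c^2n^{3/2}/w$, a small enough $c$ gives $\Delta=\Omega(n^{3/2}/w)$. □

*Table 1. Least width with slack 2, for $n/4\le m\le n/2$. The AU column uses the parameters of SPARSE-WISH.*

| Model | Before hashing | Best AU family | Best family |
|---|---|---|---|
| Chain | $\Theta(1)$ | $\Theta(n)$ | $\Theta(n^{2/3})$ |
| Square grid | $\Theta(n^{1/2})$ | $\Theta(n)$ | $\Theta(n^{3/4})$ |
| Cubic grid | $\Theta(n^{2/3})$ | $\Theta(n)$ | $\Theta(n^{4/5})$ |

## 8. Conclusion

For between $n/4$ and $n/2$ hash bits, the variance bound behind SPARSE-WISH forces linear width on every model. The guarantee that the algorithm needs is weaker. Low-density parity constraints meet it with width $O(\varphi(G))$, and no family chosen without seeing the potentials improves on this by more than a logarithmic factor, or a constant factor on grids. We leave open whether the logarithm is needed for general graphs, and what the trade-off between width and slack is for nonlinear families.
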